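\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sol}{x^\star}
\newcommand{\OX}{\overline{X}}
\newcommand{\OV}{\overline{V}}
\newcommand{\veps}{\varepsilon}
\newcommand{\err}{\textup{Err}}

\title{A Short Proof of Stability and Convergence\\ for Regularized Particle Swarm Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

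\begin{abstract}
Borghi, Huang and Kim proved that a time-discrete Particle Swarm Optimization scheme with $N$ particles and a noise floor finds the global minimizer up to a mean-square error $C_1/N+C_2\veps$. We give a short, self-contained proof of this theorem and of the two theorems behind it, on the long-time decay of the mean-field dynamics and on the mean-field limit. The main simplification is a deterministic inequality that bounds the difference of two consensus points through the integrals of three Lipschitz functions. It reduces the mean-field limit to the variance of an i.i.d.\ average, so that localization, martingale inequalities and higher moments are no longer needed. The parameter range and the rates are preserved, and the initial law needs two moments instead of six.
\end{abstract}

\medskip
\textbf{Keywords:} Particle swarm optimization, consensus point, Laplace principle, mean-field limit, global optimization

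\section{Introduction}

The purpose of this paper is to give an elementary proof of the convergence theorem of Borghi, Huang and Kim \cite{BHK} for Particle Swarm Optimization (PSO). The method, due to Kennedy and Eberhart \cite{KE}, searches for
\[
\sol\in\underset{x\in\R^d}{\mathrm{argmin}}\,\calE(x)
\]
without using derivatives of the continuous objective $\calE\colon\R^d\to\R$. Each particle carries a position and a velocity, and is accelerated, with random perturbations, towards the best positions known to the swarm. In the regularized version without memory, the role of the best position is played by the consensus point
\begin{equation}\label{eq:consensus}
x^\alpha[\rho]:=\frac{\int x\,e^{-\alpha\calE(x)}\rho(dx)}{\int e^{-\alpha\calE(x)}\rho(dx)},\qquad \alpha>0,
\end{equation}
where $\rho$ is the distribution of the positions.

\subsection{Literature review}

The classical stability theory of PSO freezes the best positions, a hypothesis known as \emph{stagnation}, and studies the resulting one-particle recursion \cite{CK,Poli}. The interaction can be kept by using the consensus point, which comes from Consensus-Based Optimization (CBO) \cite{PTTM}, and letting the number of particles tend to infinity \cite{GP,HQR}. The quantitative Laplace principle of Fornasier, Klock and Riedl \cite{FKR} then places $x^\alpha[\rho]$ near $\sol$, provided that $\rho$ has enough mass there. Borghi, Im and Pareschi \cite{BIP} obtained such mass from non-degenerate noise. Long-time results for CBO with non-degenerate noise appear in \cite{BDP,FHKM}.

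The return to finitely many particles is usually made by synchronous coupling \cite{Sznitman}. The obstacle is that $\rho\mapsto x^\alpha[\rho]$ is not globally Lipschitz. Gerber, Hoffmann and Vaes \cite{GHV} overcome it with four ingredients: a Wasserstein stability estimate, moment bounds for the particles, a bound on the probability of large excursions, and a law of large numbers for weighted means. This method needs six moments to give the mean-square rate $1/N$. It is also the method of the recent work \cite[Chapter 4]{Haug}, which includes a time-discrete scheme.

Borghi, Huang and Kim \cite{BHK} combine these tools with a quadratic Lyapunov functional for the stagnated dynamics. Theirs is the only earlier proof of their theorem that we know of.

\subsection{Our contribution}

For parameters $\lambda,\gamma,\sigma,\sigma_0>0$, the scheme of \cite{BHK} is
\begin{equation}\label{eq:particle}
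\begin{dcases}
X^i_{n+1}=X^i_n+V^i_{n+1},\\
V^i_{n+1}=(1-\gamma)V^i_n+\lambda\bigl(x^\alpha[\rho^N_n]-X^i_n\bigr)+\sigma\bigl(\sigma_0+|x^\alpha[\rho^N_n]-X^i_n|\bigr)\xi^i_n,
\end{dcases}
\end{equation}
where $i=1,\dots,N$ and $\rho_n^N=\frac1N\sum_i\delta_{X_n^i}$. The initial states are i.i.d.\ with a law $f_0$ of finite second moment, and the $\xi_n^i$ are i.i.d.\ standard Gaussian vectors independent of them. The mean-field dynamics starts from $f_0$ as well and reads
\begin{equation}\label{eq:mf}
\begin{dcases}
\OX_{n+1}=\OX_n+\OV_{n+1},\\
\OV_{n+1}=(1-\gamma)\OV_n+\lambda\bigl(x^\alpha[\rho_n]-\OX_n\bigr)+\sigma\bigl(\sigma_0+|x^\alpha[\rho_n]-\OX_n|\bigr)\xi_n,
\end{dcases}
\end{equation}
with $\rho_n=\mathrm{Law}(\OX_n)$. We keep the Lyapunov functional $\err$ of \cite{BHK} and their division of the problem into three steps, and we simplify each step.

\begin{itemize}
\item \textbf{Mean-field limit without localization.}
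We exhibit a globally Lipschitz map $\Phi\colon\R^d\to\R^{d+2}$ such that
\[
|x^\alpha[\nu]-x^\alpha[\rho]|\le C_\rho\Bigl|\int\Phi\,d\nu-\int\Phi\,d\rho\Bigr|
\]
for every $\nu$ with a first moment (Lemma~\ref{lem:stability}). We apply this directly to $\nu=\rho_n^N$ and $\rho=\rho_n$. The constant is then deterministic, and no exceptional event has to be removed. This replaces all four ingredients listed above, that is, \cite[Lemmas 3--7]{BHK}. The Burkholder--Davis--Gundy inequality is not needed either.

\item \textbf{Mass near the minimizer via Jensen's inequality.}
For $n\ge1$ the law $\rho_n$ is a mixture of Gaussians, and Jensen's inequality bounds its density from below in terms of its own second moment (Lemma~\ref{lem:mass}). This avoids the truncation in \cite[Lemma 2]{BHK} and uses no information on the previous consensus point. The joint bootstrap of \cite{BHK} becomes an induction on one inequality.

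\item \textbf{Error decay by comparison.}
One step of \eqref{eq:mf} differs from a stagnated step by a multiple of $|x^\alpha[\rho_n]-\sol|$. Since $\sqrt{\err}$ is a norm, the triangle inequality disposes of all cross terms (Proposition~\ref{prop:step}).
\end{itemize}

Theorems~\ref{thm:decay}, \ref{thm:mfl} and \ref{thm:main} below contain the theorems of \cite{BHK} with the same numbers. The first gives geometric decay of $\err(\OX_n,\OV_n)$ down to any tolerance $\veps$, and the second gives the mean-field limit at rate $N^{-1/2}$. The third is the main result: after $n_T=O(\log(1/\veps))$ steps,
\[
\E\Bigl|\frac1N\sum_{i=1}^NX^i_{n_T}-\sol\Bigr|^2\le\frac{C_1}{N}+C_2\,\veps .
\]
No result from the PSO or CBO literature is used without proof.

\paragraph{Notation.}
We write $\rho(\varphi)=\int\varphi\,d\rho$ and $\|Y\|_2=(\E|Y|^2)^{1/2}$, and $\cP_1$ denotes the probability measures on $\R^d$ with a first moment. Both dynamics commute with translations and ignore constants added to $\calE$. Our assumptions are preserved by these operations, up to the values of their constants. We therefore normalize
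\[
\sol=0,\qquad \calE(\sol)=0,\qquad w:=e^{-\alpha\calE}\in(0,1],
\]
although we keep $\sol$ in the main statements. Thus $x^\alpha[\rho]=\rho(xw)/\rho(w)$ is defined for every $\rho\in\cP_1$. By induction, all iterates of \eqref{eq:particle} and \eqref{eq:mf} are square integrable. The ball of radius $r$ about $0$ is $B_r$, and $|B_r|$ is its volume.

\section{Contractivity via comparison with the stagnated dynamics}

We first recall the functional and the parameter range of \cite[Section 2.1]{BHK}. Put $m_n:=x^\alpha[\rho_n]$ and
\[
Z_n:=\begin{pmatrix}\OX_n\\ \OV_n+\frac\lambda\gamma\OX_n\end{pmatrix},\qquad
A:=\begin{pmatrix}1-\frac\lambda\gamma&1-\gamma\\[2pt]-\frac{\lambda^2}{\gamma^2}&(1-\gamma)\bigl(1+\frac\lambda\gamma\bigr)\end{pmatrix},\qquad
b:=\begin{pmatrix}1\\ 1+\frac\lambda\gamma\end{pmatrix}.
\]
We let $2\times2$ matrices act blockwise on $\R^d\times\R^d$, and write $by=(b_1y,b_2y)$ for $y\in\R^d$. Then \eqref{eq:mf} becomes
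\begin{equation}\label{eq:Z}
Z_{n+1}=AZ_n+b\bigl(\lambda m_n+\sigma(\sigma_0+|m_n-\OX_n|)\xi_n\bigr).
\end{equation}
The characteristic polynomial of $A$ is $p(z)=z^2-(2-\gamma-\lambda)z+1-\gamma$. Assume that
\begin{equation}\label{eq:schur}
0<\gamma<2,\qquad 0<\lambda<4-2\gamma .
\end{equation}
This says that $|p(0)|<1$ and $p(\pm1)>0$, so both roots lie in the open unit disk. Hence the series $\widetilde P:=\sum_{k\ge0}(A^\top)^kA^k\succeq I_2$ converges, and it is the solution of Stein's equation $A^\top\widetilde PA=\widetilde P-I_2$. Define
\[
P:=\frac{\widetilde P}{\widetilde P_{11}},\qquad
\mu:=\frac1{2\lambda_{\max}(\widetilde P)}\in\Bigl(0,\frac12\Bigr],\qquad
\|Z\|_P^2:=\E[Z^\top PZ],\qquad
\err(\OX_n,\OV_n):=\|Z_n\|_P^2 .
\]
These are the same $P$, $\mu$ and $\err$ as in \cite{BHK}. Stein's equation and the definitions give
\begin{equation}\label{eq:norm}
\|AZ\|_P^2\le(1-2\mu)\|Z\|_P^2,\qquad
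\|bY\|_P^2=(b^\top Pb)\|Y\|_2^2,\qquad
\lambda_{\min}(P)\|\OX_n\|_2^2\le\|Z_n\|_P^2 .
\end{equation}
Given a tolerance $\veps>0$, we require of the noise that
\begin{equation}\label{eq:noise}
d\sigma^2(b^\top Pb)\le\frac\mu6\,\lambda_{\min}(P),\qquad
d\sigma^2(b^\top Pb)\,\sigma_0^2\le\frac\mu6\,\veps .
\end{equation}

\begin{proposition}[One-step estimate]\label{prop:step}
Assume \eqref{eq:schur} and \eqref{eq:noise}, and let $K:=(\lambda+\sigma\sqrt d)\sqrt{b^\top Pb}$. If $t\ge\sqrt\veps$ and $\|Z_n\|_P\le t$, then
\[
\|Z_{n+1}\|_P\le\sqrt{1-\mu}\;t+K|m_n| .
\]
\end{proposition}

\begin{proof}
Replacing $m_n$ by $0$ in \eqref{eq:Z} gives the stagnated step $Z':=AZ_n+\sigma(\sigma_0+|\OX_n|)\,b\xi_n$. Its two terms are orthogonal, because $\xi_n$ is centered and independent of $Z_n$. By \eqref{eq:norm} and \eqref{eq:noise},
\[
\|Z'\|_P^2\le(1-2\mu)t^2+2d\sigma^2(b^\top Pb)\bigl(\sigma_0^2+\|\OX_n\|_2^2\bigr)
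\le(1-2\mu)t^2+\frac\mu3(\veps+t^2)\le(1-\mu)t^2 .
\]
Moreover $Z_{n+1}-Z'=bY$ with $|Y|\le(\lambda+\sigma|\xi_n|)|m_n|$, so that $\|Z_{n+1}-Z'\|_P\le K|m_n|$.
\end{proof}

\begin{remark}[Parameter range]\label{rmk:range}
The first condition in \eqref{eq:noise} is exactly \cite[(2.4)]{BHK}, where $\mu_0=2\mu$. The noise floor in \cite{BHK} satisfies $\sigma_0^2\le\veps\mu/(4C_*)$, where $C_*\ge3d\sigma^2b^\top Pb$ is the constant called $C_1$ in their Proposition~1. Every such floor satisfies our second condition. Given the first condition, so does every $\sigma_0\le\sqrt\veps$, since $\lambda_{\min}(P)\le P_{11}=1$.
\end{remark}

\section{Global convergence via a uniform Laplace principle}

By Proposition~\ref{prop:step}, the error decays as long as $m_n$ is small. We now show that for large $\alpha$ a bound on the error at step $n$ is enough to make $m_n$ small. For this the minimizer only has to be well separated.

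\begin{assumption}\label{asm:sep}
The function $\calE$ is continuous, and $\inf_{|x-\sol|\ge r}\calE(x)>\calE(\sol)$ for every $r>0$.
\end{assumption}

This follows from \cite[Assumption 1]{BHK}, which asks that $|x|\le\eta^{-1}\calE(x)^\kappa$ in some ball about $\sol=0$ and that $\calE>\calE_\infty$ outside it, with $\eta,\kappa,\calE_\infty>0$. Indeed, the infimum is then at least $\min\{(\eta r)^{1/\kappa},\calE_\infty\}$.

\subsection{Laplace principle and mass near the minimizer}

The first lemma, together with its proof, is a version of \cite[Proposition 4.5]{FKR}.

\begin{lemma}\label{lem:laplace}
Under Assumption~\ref{asm:sep}, for every $\delta>0$ there are $g>0$ and $r\in(0,1]$ such that
\[
|x^\alpha[\rho]|\le\frac\delta2+e^{-\alpha g}\,\frac{\rho(|x|)}{\rho(B_r)}
\]
for all $\alpha>0$ and all $\rho\in\cP_1$ with $\rho(B_r)>0$.
\end{lemma}

\begin{proof}
Choose $g$ with $\calE\ge2g$ outside $B_{\delta/2}$, and then $r$ with $\calE\le g$ on $B_r$. Integrate the pointwise bound $|x|w\le\frac\delta2w+e^{-2\alpha g}|x|$ against $\rho$, and divide by $\rho(w)\ge e^{-\alpha g}\rho(B_r)$.
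\end{proof}

\begin{lemma}\label{lem:mass}
If $n\ge1$ and $\E|\OX_n|^2\le M$, then for every $r\in(0,1]$,
\begin{equation}\label{eq:mass}
\rho_n(B_r)\ge|B_r|\exp\Bigl(-\pi M-\frac{1+M}{\sigma^2\sigma_0^2}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:mf}, $\OX_n=a+s\,\xi_{n-1}$, where the pair $(a,s)$ is independent of $\xi_{n-1}$ and $s\ge\sigma\sigma_0$. In particular $\E|a|^2+d\,\E s^2=\E|\OX_n|^2\le M$. The density of $\OX_n$ at a point $x\in B_1$ is
\[
\E\exp\Bigl(-\frac d2\log(2\pi s^2)-\frac{|x-a|^2}{2s^2}\Bigr)
\ge\E\exp\Bigl(-\pi ds^2-\frac{1+|a|^2}{\sigma^2\sigma_0^2}\Bigr)
\ge\exp\Bigl(-\pi M-\frac{1+M}{\sigma^2\sigma_0^2}\Bigr),
\]
by $\log u\le u$ and Jensen's inequality.
\end{proof}

\subsection{Convergence to the minimizer}

\begin{theorem}\label{thm:decay}
Let $\veps,\delta>0$ and $\sol\in\supp(\rho_0)$, and suppose that Assumption~\ref{asm:sep}, \eqref{eq:schur} and \eqref{eq:noise} hold. Then there is $\alpha_0>0$ such that, for all $\alpha\ge\alpha_0$ and all $n\ge0$,
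\[
\err(\OX_n,\OV_n)\le\max\bigl\{(1-\mu/2)^n\,\err(\OX_0,\OV_0),\,\veps\bigr\}
\qquad\text{and}\qquad|x^\alpha[\rho_n]-\sol|\le\delta .
\]
In particular, $\err(\OX_n,\OV_n)\le\veps$ for all $n\ge n_T:=\bigl\lceil\frac2\mu\log^+\bigl(\err(\OX_0,\OV_0)/\veps\bigr)\bigr\rceil$.
\end{theorem}

\begin{proof}
Set
\[
\tau:=\sqrt{1-\mu/2},\qquad t_n:=\max\{\tau^n\|Z_0\|_P,\sqrt\veps\},\qquad M:=t_0^2/\lambda_{\min}(P).
\]
Decreasing $\delta$ if necessary, we may assume that $K\delta\le(\tau-\sqrt{1-\mu})\sqrt\veps$. Take $g$ and $r$ from Lemma~\ref{lem:laplace}, and let $c>0$ be the smaller of $\rho_0(B_r)$ and the right-hand side of \eqref{eq:mass}. None of these numbers depends on $\alpha$, so we can choose $\alpha_0>0$ with $e^{-\alpha_0g}\sqrt M/c\le\delta/2$.

Let $\alpha\ge\alpha_0$. We prove $\|Z_n\|_P\le t_n$ by induction, the case $n=0$ being clear. If it holds at step $n$, then $\E|\OX_n|^2\le M$ by \eqref{eq:norm}. Hence $\rho_n(B_r)\ge c$, by Lemma~\ref{lem:mass} if $n\ge1$ and by the choice of $c$ if $n=0$. Lemma~\ref{lem:laplace} now gives $|m_n|\le\delta$, and Proposition~\ref{prop:step} gives
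\[
\|Z_{n+1}\|_P\le\sqrt{1-\mu}\;t_n+K\delta\le\tau t_n\le t_{n+1}.
\]
This proves both bounds for all $n$. The last assertion follows from $1-\mu/2\le e^{-\mu/2}$.
\end{proof}

\section{Mean-field approximation and finite-particle error}

\subsection{Mean-field limit via three test functions}

In this subsection the parameters $\alpha,\lambda,\gamma,\sigma,\sigma_0$ are fixed but arbitrary. We use the following part of \cite[Assumption 2]{BHK}.

\begin{assumption}\label{asm:growth}
There are $L,c_l,C_l>0$ such that, for all $x,y\in\R^d$,
\[
|\calE(x)-\calE(y)|\le L(1+|x|+|y|)|x-y|,\qquad \calE(x)-\calE(\sol)\ge c_l|x|^2-C_l .
\]
\end{assumption}

Let $h:=\sqrt{1+\calE}\ge1$. The growth condition provides $\beta>0$ with $1+|x|\le\beta h(x)$ for all $x$. Define
\[
\Phi(x):=\bigl(xw(x),\,w(x),\,h(x)\bigr)\in\R^{d+2}.
\]
The first two components integrate to the numerator and the denominator of \eqref{eq:consensus}. The third controls their ratio, however small the denominator is.

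\begin{lemma}[Global stability of the consensus point]\label{lem:stability}
Under Assumption~\ref{asm:growth}, the map $\Phi$ is globally Lipschitz, and for all $\rho,\nu\in\cP_1$,
\[
|x^\alpha[\nu]-x^\alpha[\rho]|\le\frac{1+\beta+\beta\rho(h)}{\rho(w)}\;|\nu(\Phi)-\rho(\Phi)| .
\]
\end{lemma}

\begin{proof}
The function $\calE$, and hence $\Phi$, is locally Lipschitz, with $|\nabla\calE|\le2L\beta h$ almost everywhere. Therefore $|\nabla h|\le L\beta$, and the derivatives of $w$ and $xw$ are at most a constant times the bounded function $h^2w=(1+\calE)e^{-\alpha\calE}$. So $\Phi$ is globally Lipschitz.

Put $\Delta:=|\nu(\Phi)-\rho(\Phi)|$. As $h$ increases and $w$ decreases with $\calE$, we have $(h(x)-h(y))(w(x)-w(y))\le0$ for all $x,y$. Integrating against $\nu\otimes\nu$ gives Chebyshev's association inequality $\nu(hw)\le\nu(h)\nu(w)$, whence
\begin{equation}\label{eq:growth}
|x^\alpha[\nu]|\le\beta\,\frac{\nu(hw)}{\nu(w)}\le\beta\,\nu(h)\le\beta\bigl(\rho(h)+\Delta\bigr).
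\end{equation}
Next, the definition of the consensus point gives
\begin{equation}\label{eq:ratio}
\rho(w)\bigl(x^\alpha[\nu]-x^\alpha[\rho]\bigr)=\bigl(\nu(xw)-\rho(xw)\bigr)-\bigl(\nu(w)-\rho(w)\bigr)\,x^\alpha[\nu].
\end{equation}
Since $0<w\le1$, we have $|\nu(w)-\rho(w)|\le\min\{\Delta,1\}$. By \eqref{eq:growth}, the right-hand side of \eqref{eq:ratio} has norm at most
\[
\Delta+\beta\min\{\Delta,1\}\bigl(\rho(h)+\Delta\bigr)\le\bigl(1+\beta\rho(h)+\beta\bigr)\Delta .\qedhere
\]
\end{proof}

\begin{remark}[Earlier estimates]
Identity \eqref{eq:ratio} is standard in particle filtering and importance sampling \cite{CD,APSS}, and the Lipschitz continuity of $w$ and $xw$ is used in \cite[Lemma 1]{BDP}. Linear growth of the consensus point is known from \cite{GHV}, as is a stability estimate in which only one of the two measures is constrained \cite[Corollary 3.3]{GHV}. That estimate has a Wasserstein distance on the right. An empirical measure need not approach its law at rate $N^{-1/2}$ in such a distance, so \cite{GHV,BHK} apply it to two empirical measures, and must then localize because the constant is random. The integral of $\Phi$ does converge at rate $N^{-1/2}$, which lets us compare with the deterministic law itself.
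\end{remark}

Following \cite{Sznitman}, let $(\OX^i_n,\OV^i_n)$ solve \eqref{eq:mf} with the initial state and the noise of particle $i$. These $N$ processes are i.i.d.

\begin{theorem}\label{thm:mfl}
Under Assumption~\ref{asm:growth}, for every integer $T\ge0$ there is a constant $C(T)$, independent of $N$, such that for all $i=1,\dots,N$,
\[
\E\Bigl[\max_{0\le n\le T}\Bigl(|X^i_n-\OX^i_n|+|V^i_n-\OV^i_n|+\bigl|x^\alpha[\rho^N_n]-x^\alpha[\rho_n]\bigr|\Bigr)^2\Bigr]\le\frac{C(T)}N .
\]
In particular, $\E\bigl[\max_{n\le T}\bigl(|X^i_n-\OX^i_n|+|V^i_n-\OV^i_n|\bigr)\bigr]\le\sqrt{C(T)}\,N^{-1/2}$.
\end{theorem}

\begin{proof}
Set
\[
D_n:=\max_i\bigl(\|X^i_n-\OX^i_n\|_2+\|V^i_n-\OV^i_n\|_2\bigr),\qquad
G_n:=\bigl\|x^\alpha[\rho^N_n]-x^\alpha[\rho_n]\bigr\|_2 ,
\]
let $\ell$ be the Lipschitz constant of $\Phi$, and write
\[
\rho^N_n(\Phi)-\rho_n(\Phi)=\frac1N\sum_{i=1}^N\bigl(\Phi(X^i_n)-\Phi(\OX^i_n)\bigr)+\frac1N\sum_{i=1}^N\bigl(\Phi(\OX^i_n)-\rho_n(\Phi)\bigr).
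\]
The first average has $L^2$ norm at most $\ell D_n$. The terms of the second are i.i.d.\ and centered, with second moment at most $\E|\Phi(\OX_n)-\Phi(0)|^2\le\ell^2\|\OX_n\|_2^2$, so it has $L^2$ norm at most $\ell\|\OX_n\|_2N^{-1/2}$. Lemma~\ref{lem:stability} with $\nu=\rho_n^N$ and $\rho=\rho_n$ yields
\begin{equation}\label{eq:G}
G_n\le K_n\bigl(D_n+N^{-1/2}\bigr),
\end{equation}
where $K_n<\infty$ does not depend on $N$ because $\rho_n$ does not.

Now subtract \eqref{eq:mf} from \eqref{eq:particle}. Since $\xi_n^i$ is independent of all states at step $n$,
\begin{align*}
\|V^i_{n+1}-\OV^i_{n+1}\|_2&\le|1-\gamma|D_n+(\lambda+\sigma\sqrt d)(D_n+G_n),\\
\|X^i_{n+1}-\OX^i_{n+1}\|_2&\le D_n+\|V^i_{n+1}-\OV^i_{n+1}\|_2 .
\end{align*}
Thus $D_{n+1}\le C(D_n+G_n)$ with $C=C(\lambda,\gamma,\sigma,d)$. Together with \eqref{eq:G} and $D_0=0$, this shows by induction that $D_n+G_n\le K_n'N^{-1/2}$, with $K_n'$ independent of $N$. It remains to bound the maximum over $n\le T$ by the sum.
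\end{proof}

\subsection{Total error of the particle scheme}

The main theorem follows by combining the two previous ones, as in \cite{BHK}.

\begin{theorem}\label{thm:main}
Suppose that the hypotheses of Theorems~\ref{thm:decay} and \ref{thm:mfl} hold. Let $\alpha\ge\alpha_0$ and $n_T$ be as in Theorem~\ref{thm:decay}, and let $C_{\mathrm{MFA}}:=C(n_T)$ be the constant of Theorem~\ref{thm:mfl}. Then, for every $N\ge1$,
\[
\E\Bigl|\frac1N\sum_{i=1}^NX^i_{n_T}-\sol\Bigr|^2\le\frac{2C_{\mathrm{MFA}}}N+\frac{2\veps}{\lambda_{\min}(P)} .
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:mfl}, \eqref{eq:norm} and Theorem~\ref{thm:decay}, every particle satisfies
\[
\E|X^i_{n_T}|^2\le2\,\E|X^i_{n_T}-\OX^i_{n_T}|^2+2\,\E|\OX^i_{n_T}|^2\le\frac{2C_{\mathrm{MFA}}}N+\frac{2\veps}{\lambda_{\min}(P)} .
\]
By convexity, their average satisfies the same bound.
\end{proof}

\begin{corollary}[Error of the empirical consensus point]
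In the setting of Theorem~\ref{thm:main},
\[
\E\bigl|x^\alpha[\rho^N_{n_T}]-\sol\bigr|^2\le\frac{2C_{\mathrm{MFA}}}N+2\delta^2 .
\]
\end{corollary}

\begin{proof}
Add and subtract $x^\alpha[\rho_{n_T}]$, and apply Theorems~\ref{thm:mfl} and \ref{thm:decay} to the two differences.
\end{proof}

The choice $\delta^2=\veps\mu/(4C_*)$, with $C_*$ as in Remark~\ref{rmk:range}, gives \cite[Corollary 1]{BHK}. As in that paper, $C_{\mathrm{MFA}}$ depends on $\alpha$ and on the horizon $n_T$, whereas the bounds of Theorem~\ref{thm:decay} hold for all times.

\begin{thebibliography}{99}

\bibitem{APSS} S.~Agapiou, O.~Papaspiliopoulos, D.~Sanz-Alonso and A.~M.~Stuart. Importance sampling: intrinsic dimension and computational cost. \emph{Statist. Sci.} 32 (2017), 405--431.

\bibitem{BDP} P.~Bianchi, R.-A.~Dragomir and V.~Priser. Consensus-based optimization beyond finite-time analysis. arXiv:2509.12907, 2025.

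\bibitem{BHK} G.~Borghi, H.~Huang and D.~Kim. Long-time stability and convergence of particle swarm optimization. arXiv:2607.24696, 2026.

\bibitem{BIP} G.~Borghi, H.~Im and L.~Pareschi. Swarm-based optimization with jumps: a kinetic BGK framework and convergence analysis. arXiv:2507.00871, 2025.

\bibitem{CK} M.~Clerc and J.~Kennedy. The particle swarm: explosion, stability, and convergence in a multidimensional complex space. \emph{IEEE Trans. Evol. Comput.} 6 (2002), 58--73.

\bibitem{CD} D.~Crisan and A.~Doucet. A survey of convergence results on particle filtering methods for practitioners. \emph{IEEE Trans. Signal Process.} 50 (2002), 736--746.

\bibitem{FHKM} M.~Fornasier, H.~Huang, J.~Klemenc and G.~Malaspina. From consensus-based optimization to evolution strategies: proof of global convergence. arXiv:2602.11677, 2026.

\bibitem{FKR} M.~Fornasier, T.~Klock and K.~Riedl. Consensus-based optimization methods converge globally. \emph{SIAM J. Optim.} 34 (2024), 2973--3004.

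\bibitem{GHV} N.~J.~Gerber, F.~Hoffmann and U.~Vaes. Mean-field limits for consensus-based optimization and sampling. arXiv:2312.07373, version of April 2025.

\bibitem{GP} S.~Grassi and L.~Pareschi. From particle swarm optimization to consensus based optimization: stochastic modeling and mean-field limit. \emph{Math. Models Methods Appl. Sci.} 31 (2021), 1625--1657.

\bibitem{Haug} K.~Haug. Quantitative mean-field limits for recent variants of consensus-based optimization. Master's thesis, Technical University of Munich, arXiv:2610.02901, 2026.

\bibitem{HQR} H.~Huang, J.~Qiu and K.~Riedl. On the global convergence of particle swarm optimization methods. \emph{Appl. Math. Optim.} 88 (2023), article 30.

\bibitem{KE} J.~Kennedy and R.~Eberhart. Particle swarm optimization. In \emph{Proceedings of ICNN'95}, vol.~4, IEEE, 1995, 1942--1948.

\bibitem{PTTM} R.~Pinnau, C.~Totzeck, O.~Tse and S.~Martin. A consensus-based model for global optimization and its mean-field limit. \emph{Math. Models Methods Appl. Sci.} 27 (2017), 183--204.

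\bibitem{Poli} R.~Poli. Mean and variance of the sampling distribution of particle swarm optimizers during stagnation. \emph{IEEE Trans. Evol. Comput.} 13 (2009), 712--721.

\bibitem{Sznitman} A.-S.~Sznitman. Topics in propagation of chaos. In \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIX, 1989}, Lecture Notes in Math. 1464, Springer, 1991, 165--251.

\end{thebibliography}

\end{document}
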